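# Mirror Descent beyond Variational Stability: Coalitional Conditions and an Exact Criterion for Three-Player Quadratic Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhou, Mertikopoulos, Moustakas, Bambos and Glynn showed that the last iterate of online mirror descent (OMD) converges in variationally stable games, and conjectured that this assumption is minimal. We give two broader conditions, based on merging players whose action sets are intervals into fictitious learners. The first extends variational stability. The second, for games played entirely on intervals, extends Rosen's weighted monotonicity. Each implies almost sure last-iterate convergence for any number of players, all continuous strongly convex regularizers, and unbiased gradient noise of bounded variance, with the usual step sizes. For three-player quadratic games on intervals, the second condition is exact. OMD converges to a unique equilibrium, for all linear terms, intervals and regularizers, if and only if the interaction matrix has positive principal minors and satisfies Cain's D-stability inequality. Our examples include Cournot markets with a regulator that are not variationally stable under any weights, have no weighted potential, and have non-degenerate correlated equilibria.**

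## I. Introduction

Suppose that each player of a repeated continuous game adds up its payoff gradients and converts the sum into an action through a regularizer of its own choosing. This is online mirror descent (OMD) in its lazy form. Zhou et al. [1] showed that the joint action converges to a Nash equilibrium $x^*$ whenever $x^*$ is *variationally stable* (VS). They asked whether a broader class of games has this property, and conjectured that VS is the minimal assumption for global convergence.

Some departures from VS are familiar. One can weight the players [3], [4], or use a potential. The substantial question is whether OMD converges for other reasons, and where convergence actually stops. This question already arises in quadratic games with one-dimensional actions.

The argument of [1] adds up one regret inequality per player. It does not use the fact that the players' cumulative gradients are related to one another. We exploit this fact by running a fictitious copy of OMD on a linear combination of these cumulative gradients. Whatever the regularizers, the fictitious action lies between the suitably rescaled actions of the real players. Its regret therefore constrains the real players jointly.

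### Our Contributions

First, we define *coalitional stability*, which contains weighted VS as the case without coalitions. It implies almost sure convergence of the last iterate (Theorem 1). Payoffs need not be quadratic, and the number of players is arbitrary. Members of coalitions must have interval action sets, while the other players may have any dimension.

Second, for games on intervals, we define *coalitional monotonicity*. This condition does not refer to the equilibrium, and it survives adding linear terms to the payoffs or shrinking the action sets. It implies almost sure convergence even when the equilibrium is on the boundary (Theorem 2). The proof rests on covariance inequalities that OMD satisfies in every game on intervals.

Third, we settle the question for three-player quadratic games on intervals (Theorem 3). Write the gradient field as $r-Bx$, and let $\Delta_l$ be the principal minor of $B$ that omits index $l$. OMD converges to a unique equilibrium for all $r$, all intervals and all regularizers if and only if every principal minor of $B$ is positive and

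$$\sqrt{\det B}<\sqrt{b_{11}\Delta_1}+\sqrt{b_{22}\Delta_2}+\sqrt{b_{33}\Delta_3}. \tag{1}$$

Such games can have interactions arbitrarily many times stronger than weighted VS tolerates. The conjecture of [1] thus fails for quadratic games even when weights are allowed. For four or more players we prove sufficiency only.

### Related Work

The theory of VS is developed in [1], [2], and its weighted form appears in [4]. For a quadratic game on intervals with an interior equilibrium, weighted VS is diagonal stability of $-B$. This is the classical hypothesis for Persidskii systems [5] and for Lotka–Volterra systems [6], [7]. It is stronger than D-stability, which means linear stability under all positive learning rates [8]. Inequality (1) is Cain's test for D-stability in dimension three [9].

The closest work is that of Wang, Shao et al. [10]. They prove the Hofbauer–Sigmund conjecture for three species: D-stability makes a positive Lotka–Volterra equilibrium globally stable. They use a sign lemma for the dual problem of diagonal stability, and correct Volterra's function by a term depending on a combination of two logarithmic coordinates. Section V has the same outline, and the two-coordinate correction should be credited to them. In our terms, their theorem concerns continuous time, entropic regularizers and an interior equilibrium. It also covers matrices with vanishing minors, which we exclude. Our results cover arbitrary regularizers, noise and boundary equilibria, and our sufficient conditions apply to nonlinear games of any size.

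Stronger individual regret guarantees for gradient and mirror methods are studied in [11], [12]. The one-player case of Lemma 3 below is of this kind. In control theory, the order structure of scalar nonlinearities was recently used to improve on the Zames–Falb test [13].

## II. Online Mirror Descent on Continuous Games

### A. Concave Games

Player $i\in\{1,\dots,N\}$ has a nonempty compact convex action set $\mathcal X_i$ in a Euclidean space. Its payoff $u_i$ is concave in $x_i$, and $v_i=\nabla_{x_i}u_i$ is continuous on $\mathcal X=\prod_i\mathcal X_i$. Nash equilibria exist and are the solutions of

$$\langle v_i(x^*),p-x_i^*\rangle\le0\qquad\text{for all } i \text{ and all } p\in\mathcal X_i .$$

We use concavity only through this characterization and in Remark 2.

A player is *scalar* if $\mathcal X_i$ is an interval, possibly a single point. A game is *quadratic with matrix $B$* if all players are scalar and $v(x)=r-Bx$. A *P-matrix* is a matrix whose principal minors are all positive. Equivalently, every real $z\ne0$ has $z_i(Bz)_i>0$ for some $i$ [14].

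A point $x^*$ is *weighted VS* if there are $\lambda_i>0$ such that $\sum_i\lambda_i\langle v_i(x),x_i-x_i^*\rangle<0$ for all $x\ne x^*$.

### B. Online Mirror Descent

A *regularizer* is a continuous strongly convex function $h_i$ on $\mathcal X_i$. Its conjugate and its choice map are

$$h_i^*(y)=\max_{p\in\mathcal X_i}\{\langle y,p\rangle-h_i(p)\},\qquad C_i(y)=\arg\max_{p\in\mathcal X_i}\{\langle y,p\rangle-h_i(p)\}.$$

The map $C_i=\nabla h_i^*$ is monotone and Lipschitz. Its definition gives

$$\langle y,p-C_i(y)\rangle\le\max h_i-\min h_i\qquad(p\in\mathcal X_i). \tag{2}$$

In particular, for a scalar player, $C_i(y)$ tends to the endpoints of $\mathcal X_i$ as $y\to\pm\infty$.

Starting from arbitrary scores $Y^0$, OMD is the recursion

$$X_i^t=C_i(Y_i^t),\qquad Y^{t+1}=Y^t+\alpha^t\hat v^t .$$

**Assumption 1.** The steps are deterministic and positive, with $\sum_t\alpha^t=\infty$ and $\sum_t(\alpha^t)^2<\infty$. For a filtration $(\mathcal F^t)$ to which $(Y^t)$ is adapted, $\mathbf E[\hat v^t\mid\mathcal F^t]=v(X^t)$ and $\mathbf E[|\hat v^t|^2\mid\mathcal F^t]\le\sigma^2$.

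This assumption is in force throughout, and it includes exact feedback. Put $\tau^t=\sum_{k<t}\alpha^k$. The martingale $W^t=\sum_{k<t}\alpha^k(\hat v^k-v(X^k))$ is bounded in $L^2$, so it converges almost surely. Hence $\tilde Y^t=Y^t+W^\infty-W^t$ almost surely satisfies

$$\tilde Y^{t+1}=\tilde Y^t+\alpha^tv(X^t),\qquad \tilde Y^t-Y^t\to0. \tag{3}$$

*Remark 1.* Every Nash equilibrium $x'$ is a rest point of some instance of OMD. Take $h_i(p)=|p-x_i'|^2/2$, $Y^0=0$ and exact feedback. Consequently, if all instances converge to the same point, that point is the unique equilibrium.

## III. Coalitional Stability: A Broader Criterion

### A. Definitions

Below, $z$ stands for a displacement of actions and $g$ for a negative gradient, or for a difference of negative gradients.

**Definition 1.** A *coalition* $\Gamma=(S,s,\kappa)$ consists of a nonempty set $S$ of scalar players and real numbers $s_i,\kappa_i$ with $s_i\kappa_i>0$ for $i\in S$. Its two *terms* are

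$$\Phi_\Gamma^+(z,g)=\min_{j\in S}\Big[s_jz_j\sum_{i\in S}\kappa_ig_i\Big],\qquad \Phi_\Gamma^-(z,g)=\min_{j\in S}\Big[\sum_{i\in S}(s_iz_i-s_jz_j)\kappa_ig_i\Big].$$

A *pairing* is a function

$$\Phi(z,g)=\sum_i\lambda_i\langle z_i,g_i\rangle+\sum_{k=1}^K\Phi_k(z,g), \tag{4}$$

where $\lambda_i>0$, $K\ge0$, and each $\Phi_k$ is a term of some coalition.

A positive multiple of a term is a term, since $\kappa$ can be rescaled. Replacing $(s,\kappa)$ by $(-s,-\kappa)$ changes neither term.

**Definition 2.** A point $x^*\in\mathcal X$ is *coalitionally stable* if some pairing satisfies $\Phi(x-x^*,-v(x))>0$ for all $x\in\mathcal X\setminus\{x^*\}$.

**Definition 3.** A game with only scalar players is *coalitionally monotone* if there are a pairing (4) and quadratic forms $Q_k\le\Phi_k$ on $\mathbf R^N\times\mathbf R^N$ such that $Q=\sum_i\lambda_iz_ig_i+\sum_kQ_k$ satisfies

$$Q\big(x-x',\,v(x')-v(x)\big)>0\qquad\text{for all distinct }x,x'\in\mathcal X. \tag{5}$$

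For $K=0$, these conditions are weighted VS and Rosen's diagonal strict concavity [3], respectively.

### B. A Matrix Test

**Definition 4.** A quadratic form $q$ on $\mathbf R^N$ is a *minorant for $B$* if, for some term $\Phi_\Gamma^\pm$, we have $q(z)\le\Phi^\pm_\Gamma(z,Bz)$ for all $z$. The matrix $B$ is *coalitionally positive* if

$$\sum_i\lambda_iz_i(Bz)_i+\sum_{k=1}^Kq_k(z) \tag{6}$$

is positive definite for some $\lambda_i>0$ and some minorants $q_k$.

Positive definiteness is an open condition, so limits of minorants may also be used in (6).

**Lemma 1.** *Let $B$ be coalitionally positive. There is $\delta>0$ such that every game with only scalar players for which $x\mapsto v(x)+Bx$ is $\delta$-Lipschitz is coalitionally monotone. This includes every quadratic game with matrix $B$.*

*Proof.* Let (6) be at least $a|z|^2$ with $a>0$, and let $\Phi_k$ be the term above $q_k$. There is a constant $c$ such that $|\Phi_k(z,g)-\Phi_k(z,Bz)|\le c|z||g-Bz|$. Hence, for $\varepsilon>0$,

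$$Q_k(z,g):=q_k(z)-\varepsilon|z|^2-\frac{c^2}{4\varepsilon}|g-Bz|^2\le\Phi_k(z,g).$$

The arguments in (5) satisfy $|g-Bz|\le\delta|z|$. The left side of (5) is therefore at least $\big(a-K\varepsilon-Kc^2\delta^2/(4\varepsilon)\big)|z|^2$. Choose $\varepsilon$ small, and then $\delta$. ∎

### C. Examples

In both examples, the statements about VS refer to linear terms that place the equilibrium in the interior. Weighted VS then means that $\sum_i\lambda_iz_i(Bz)_i$ is positive definite for some positive weights.

**1) A regulated Cournot market.** Firms $1,\dots,n$ choose outputs under linear demand and quadratic costs. Firm $i$ emits $c_i>0$ per unit produced. Player $0$ sets a uniform output tax in response to excess emissions. The gradients are

$$v_i=r_i-d_ix_i-\sum_{j\ge1}x_j-x_0,\qquad v_0=r_0+\sum_{j\ge1}c_jx_j-bx_0,$$

with $d_i,b>0$. For $g=Bz$, with sums running over firms,

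$$z_0g_0+\sum_ic_iz_ig_i=bz_0^2+\sum_ic_i(d_i+1)z_i^2+\sum_{i<j}(c_i+c_j)z_iz_j .$$

For two firms $i<j$, take $s=(d_i,-d_j)$ and $\kappa=(1,-1)$. Since $g_i-g_j=d_iz_i-d_jz_j$,

$$\Phi^+_\Gamma(z,Bz)=\min\{d_i^2z_i^2,d_j^2z_j^2\}-d_id_jz_iz_j .$$

Thus $-(c_i+c_j)z_iz_j$ is a minorant. These minorants cancel all the cross terms, so $B$ is coalitionally positive for all $n$ and all parameter values.

The game has no weighted potential, because $\partial_0v_i$ and $\partial_iv_0$ have opposite signs. Weighted VS can also fail. Let $n=2k$ and $d_i=1$, with $c_i=1$ for half of the firms and $c_i=\gamma>1$ for the rest. Suppose that suitable weights exist. By averaging, we may take them constant on each half. Normalize their totals $\lambda',\lambda''$ on the two halves to sum to $2$, and write $\lambda_0=\mu/k$. On vectors equal to $z'$ and $z''$ on the two halves, the weighted form is

$$\lambda'z'^2+\lambda''z''^2+(\lambda'z'+\lambda''z'')(kz'+kz''+z_0)+\mu z_0(bz_0/k-z'-\gamma z'').$$

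Positivity at $z'=z''=1/(2k)$ and $z_0=-2$ forces $\mu>1/(8b+2+2\gamma)$. At $z',z''=\pm1+1/(2\sqrt k)$ and $z_0=-\sqrt k$, the form is at most

$$8+\mu\Big(b+\frac{1+\gamma}{2}-(\gamma-1)\sqrt k\Big).$$

This is negative for large $k$. An arbitrarily small difference between the two emission rates therefore destroys weighted VS in a large market.

**2) An unbounded gap with three players.** Let

$$B=\begin{pmatrix}1&-1&0\\0&1&\Omega\\ \Omega&-\Omega&1\end{pmatrix}.$$

Here $\Delta_1=1+\Omega^2$ and $\Delta_2=\Delta_3=\det B=1$. Theorem 3 below therefore gives convergence for every $\Omega$.

Now multiply the off-diagonal entries by any fixed $\theta\in(0,1]$. Weighted VS, with $\lambda_2=1$, requires on the three coordinate planes that

$$\theta^2\lambda_1<4,\qquad \theta^2\Omega^2\lambda_3<4\lambda_1,\qquad \theta^2\Omega^2(1-\lambda_3)^2<4\lambda_3 .$$

As $\Omega\to\infty$, the first two inequalities force $\lambda_3\to0$, which contradicts the third. Weighted VS is thus not necessary even up to a constant factor in the strength of the interactions.

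*Remark 2.* External or swap regret bounds alone cannot prove convergence in these examples. Suppose that a quadratic game with $b_{ii}>0$ has an interior equilibrium that is not weighted VS. Separation gives a nonzero $\Sigma\succeq0$ with $(B\Sigma)_{ii}\le0$ for all $i$. Adding a nonnegative diagonal matrix to $\Sigma$ turns these inequalities into equalities. Let $x=x^*+\varepsilon\Sigma^{1/2}U$, with $U$ uniform on the unit sphere and $\varepsilon$ small. Then $x_i-x_i^*$ and $v_i(x)$ are orthogonal linear functions of $U$, so $\mathbf E[v_i(x)\mid x_i]=0$ by reflection. By concavity, the law of $x$ is a correlated equilibrium, and it is not a point mass.

## IV. Convergence of OMD to Nash Equilibrium

### A. The Fenchel Coupling of a Coalition

Fix $x^*\in\mathcal X$. The Fenchel coupling of player $i$ [1], [2] is

$$F_i(y_i)=h_i(x_i^*)+h_i^*(y_i)-\langle y_i,x_i^*\rangle .$$

Its gradient is $z_i:=C_i(y_i)-x_i^*$, and $F_i$ is at least a positive multiple of $|z_i|^2$.

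To a coalition we attach a fictitious player. Its action set is the interval $P=\bigcap_{i\in S}s_i(\mathcal X_i-x_i^*)$, which contains $0$. Its regularizer and its score are

$$H(p)=\sum_{i\in S}s_i\kappa_i\,h_i(x_i^*+p/s_i),\qquad m(y)=\sum_{i\in S}\kappa_iy_i .$$

Let $p(y)$ maximize $pm(y)-H(p)$ over $P$, and define

$$G^+(y)=H(0)+H^*(m(y)),\qquad G^-(y)=\sum_{i\in S}s_i\kappa_iF_i(y_i)-G^+(y).$$

Given a pairing (4), let $V=\sum_i\lambda_iF_i+\sum_kG_k$, where $G_k$ is the function $G^\pm$ that corresponds to $\Phi_k=\Phi^\pm_\Gamma$.

**Lemma 2.** *The gradient of $V$ is bounded and Lipschitz. There is a constant $c$ such that, for all $y$ and $g$,*

$$\sum_i\lambda_iF_i\le V\le c\sum_iF_i,\qquad \langle\nabla V(y),g\rangle\ge\Phi\big(C(y)-x^*,g\big).$$

*Proof.* We have $G^+\ge0$ because $0\in P$. Writing $p_i=x_i^*+p/s_i$, we also have

$$G^-(y)=\min_{p\in P}\sum_{i\in S}s_i\kappa_i\big[h_i(p_i)+h_i^*(y_i)-y_ip_i\big]\ge0 .$$

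Since $G^++G^-=\sum_{i\in S}s_i\kappa_iF_i$, the bounds on $V$ follow. The function $H$ is strongly convex, so $p(y)$ is bounded and Lipschitz, and

$$\langle\nabla G^+,g\rangle=p(y)\sum_{i\in S}\kappa_ig_i,\qquad \langle\nabla G^-,g\rangle=\sum_{i\in S}\big(s_iz_i-p(y)\big)\kappa_ig_i .$$

Both expressions are affine in $p(y)$. It remains to prove that

$$\min_{j\in S}s_jz_j\le p(y)\le\max_{j\in S}s_jz_j .$$

The objective $pm(y)-H(p)$ is the sum of the functions $s_i\kappa_i[y_ip/s_i-h_i(x_i^*+p/s_i)]$. The $i$th function is strictly concave on $s_i(\mathcal X_i-x_i^*)$ and is maximal at $s_iz_i$. Suppose that $p(y)>p':=\max_js_jz_j$. Then $p'\in[s_iz_i,p(y)]$ for every $i\in S$. Hence $p'\in P$, and every summand is larger at $p'$ than at $p(y)$, a contradiction. The lower bound is symmetric. ∎

### B. Convergence under Coalitional Stability

**Theorem 1.** *Let $x^*$ be coalitionally stable. Then $x^*$ is the unique Nash equilibrium. Under Assumption 1, $X^t\to x^*$ almost surely, for all regularizers and initial scores.*

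*Proof.* The function $\psi(x)=\Phi(x-x^*,-v(x))$ is continuous, vanishes at $x^*$, and is positive elsewhere. By Lemma 2, for some constant $L$,

$$\mathbf E[V(Y^{t+1})\mid\mathcal F^t]\le V(Y^t)-\alpha^t\psi(X^t)+L\sigma^2(\alpha^t)^2 .$$

Since $V\ge0$, taking expectations and summing shows that $\sum_t\alpha^t\psi(X^t)<\infty$ almost surely.

By (3) and the Lipschitz continuity of $C$, we have $|X^k-X^t|\le L'(\tau^k-\tau^t)+o(1)$ as $t\to\infty$, uniformly in $k\ge t$, for a constant $L'>0$. Suppose that $|X^t-x^*|\ge2\varepsilon$ at a late time $t$. Then $|X^k-x^*|\ge\varepsilon$ for all $k\ge t$ with $\tau^k-\tau^t<\varepsilon/(2L')$. These indices contribute at least a fixed positive amount to $\sum_{k\ge t}\alpha^k\psi(X^k)$. This tail tends to zero, so there are only finitely many such $t$. Uniqueness follows from Remark 1. ∎

Taking $K=0$ and equal weights recovers Theorems 2 and 4 of [1]. The conformity condition imposed there on the choice map is not needed.

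### C. Convergence under Coalitional Monotonicity

If $v(x^*)=0$, then (5) implies that $x^*$ is coalitionally stable. At a boundary equilibrium this argument breaks down, because $v(x^*)$ enters the coalition terms with no definite sign. We first study the empirical distribution of play instead.

In this subsection all players are scalar, and we fix a sample path satisfying (3). Let $x$ be a random point whose law is a subsequential weak limit of

$$\frac1{\tau^T}\sum_{t<T}\alpha^t\delta_{X^t}.$$

Expectations now refer to this law. Put $\bar x=\mathbf Ex$ and $\bar v=\mathbf Ev(x)$.

Given a coalition, pass to a further subsequence along which the weighted empirical law of $(X^t,m(Y^t))$ converges on $\mathcal X\times[-\infty,\infty]$. Write $(x,m)$ for the limit. Put $w=\sum_{i\in S}\kappa_iv_i(x)$ and $\bar w=\mathbf Ew$. Changing the signs of $s$ and $\kappa$ if necessary, we assume that $\bar w\ge0$.

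Call two profiles $x,x'$ *unordered* if the numbers $s_i(x_i-x_i')$, $i\in S$, are neither all positive nor all negative. Call $x$ *extreme* if $s_jx_j=\max s_j\mathcal X_j$ for some $j\in S$.

**Lemma 3.** *The pair $(x,m)$ has the following properties.*

1) *$\mathbf E[f(m)w]=f(+\infty)\bar w$ for every continuous $f$ on $[-\infty,\infty]$. Thus $\mathbf E[w\mid m]=0$ on $\{m<+\infty\}$, and $\mathbf E[w\mathbf 1_{m=+\infty}]=\bar w$.*

2) *If $(x,m)$ and $(x',m)$ are in the support, then $x$ and $x'$ are unordered. If $m=+\infty$, they are extreme.*

*Proof.* For 1), by density it suffices to treat a Lipschitz $f$ that is constant near $\pm\infty$. Let $\hat f$ be a primitive of $f$, and put $\tilde m^t=m(\tilde Y^t)$. By (3),

$$\hat f(\tilde m^T)=\sum_{t<T}\alpha^tf(\tilde m^t)\sum_{i\in S}\kappa_iv_i(X^t)+O(1).$$

Moreover, $f(\tilde m^t)-f(m(Y^t))\to0$, and $\tilde m^T/\tau^T\to\bar w\ge0$ along the subsequence. Dividing by $\tau^T$ proves the identity.

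For 2), every point of the support is a limit of points $(C(y),m(y))$. Suppose that $m$ is finite and $s_i(x_i-x_i')>0$ for all $i\in S$. Each $C_i$ is nondecreasing and Lipschitz, so along approximating sequences every $\kappa_i(y_i-y_i')$ is eventually bounded below by a positive constant. This contradicts $m(y)-m(y')\to0$.

If $m=+\infty$, then $\kappa_jy_j\to+\infty$ along a subsequence for some $j$, so the limiting profile is extreme. Two extreme profiles are unordered. The case $m=-\infty$ is symmetric. ∎

Apply 1) to a coalition consisting of player $i$ alone, for which $x_i$ is a continuous function of $m$. This gives

$$\rho_i:=\operatorname{Cov}(x_i,v_i(x))=\max_{p\in\mathcal X_i}(p-\bar x_i)\bar v_i\ge0. \tag{7}$$

For a random vector $\zeta$, an independent copy $\zeta'$ and a quadratic form $Q$, write

$$[Q]_\zeta=\mathbf E\,Q(\zeta-\mathbf E\zeta)=\tfrac12\mathbf E\,Q(\zeta-\zeta').$$

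The law of total covariance reads $[Q]_\zeta=\mathbf E\,[Q]_{\zeta\mid\mathcal G}+[Q]_{\mathbf E[\zeta\mid\mathcal G]}$.

**Lemma 4.** *Let $\zeta=(x,-v(x))$. If a quadratic form satisfies $Q\le\Phi_\Gamma^+$ or $Q\le\Phi_\Gamma^-$, then $[Q]_\zeta\le0$.*

*Proof.* Regard $x$ and $w$ as linear functions of $\zeta$, so that they are also defined at conditional means. Put $\Psi=\Phi_\Gamma^--\sum_{i\in S}s_i\kappa_iz_ig_i$. Then

$$\Phi^+_\Gamma(\zeta-\zeta')=\min_{j\in S}\big[s_j(x_j-x_j')(w'-w)\big],\qquad \Psi(\zeta-\zeta')=\min_{j\in S}\big[s_j(x_j-x_j')(w-w')\big]. \tag{8}$$

Both quantities are nonpositive if $w=w'$, or if $x$ and $x'$ are unordered.

*Case $Q\le\Phi^+_\Gamma$.* By Lemma 3, $\mathbf E[w\mathbf 1_{m=+\infty,\,w>0}]\ge\bar w$. Using an independent coin, choose an event $A\subset\{m=+\infty,\,w>0\}$ with $\mathbf E[w\mathbf 1_A]=\bar w$. Let $\mathcal G$ be generated by $m$, $\mathbf 1_A$ and $\zeta\mathbf 1_A$, and put $Z=\mathbf E[\zeta\mid\mathcal G]$.

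Conditionally on $\mathcal G$, any two profiles are unordered. Hence $[Q]_\zeta\le[Q]_Z$. Off $A$, the vector $Z$ has $w=0$ and its profile lies in $\mathcal X$. On $A$, it has $w>0$ and its profile is extreme.

Now compare two values of $Z$. If both arise off $A$, they have the same $w$. If both arise on $A$, their profiles are unordered. If $Z$ arises on $A$ and $Z'$ off $A$, then $w'-w<0$, while $s_j(x_j-x_j')\ge0$ for some $j$. In each case (8) gives $Q(Z-Z')\le0$. Thus $[Q]_Z\le0$.

*Case $Q\le\Phi^-_\Gamma$.* Let $Q'=Q-\sum_{i\in S}s_i\kappa_iz_ig_i$, so that $Q'\le\Psi$. By (7), we must show that

$$[Q']_\zeta\le\sum_{i\in S}s_i\kappa_i\rho_i .$$

Put $Z=\mathbf E[\zeta\mid m]$. As before, $[Q']_\zeta\le[Q']_Z$. Let $\pi$ be the probability of $\{m=+\infty\}$. On this event $Z$ is a constant $\zeta^+$, with profile $x^+\in\mathcal X$. Off it, $Z$ has $w=0$. Therefore $[Q']_Z\le0$ if $\pi\in\{0,1\}$, which suffices.

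Otherwise, let $\zeta^0$ be the mean of $Z$ off the event. The value of $w$ at $\zeta^+$ is $\bar w/\pi$, and $(1-\pi)(\zeta^+-\zeta^0)=\zeta^+-\mathbf E\zeta$. Conditioning on the event gives

$$[Q']_Z\le\pi(1-\pi)\,Q'(\zeta^+-\zeta^0)\le\bar w\min_{j\in S}s_j(x_j^+-\bar x_j).$$

Set $D_j=\max_{p\in\mathcal X_j}s_j(p-\bar x_j)\ge0$. Since $\bar w=\sum_{i\in S}\kappa_i\bar v_i\ge0$, the right side is at most

$$\bar w\min_{j\in S}D_j\le\sum_{i\in S}D_i\max\{\kappa_i\bar v_i,0\}\le\sum_{i\in S}s_i\kappa_i\rho_i ,$$

where the last step uses (7). ∎

**Theorem 2.** *A coalitionally monotone game has a unique Nash equilibrium $x^*$. For all regularizers and initial scores, $X^t\to x^*$ on every path satisfying (3). In particular, convergence is almost sure under Assumption 1.*

*Proof.* *Step 1: uniqueness.* Two equilibria $x,x'$ satisfy $(v_i(x')-v_i(x))(x_i'-x_i)\ge0$ for all $i$. Consider the game with field $v(\cdot)-v(x)$ on the box with opposite corners $x$ and $x'$. In this game $x'$ is an equilibrium, and $x$ is coalitionally stable by (5). Theorem 1 gives $x=x'$.

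*Step 2: the empirical law.* Let $Q$ be the form in (5). For every limit law, (7) and Lemma 4 give $\mathbf E\,Q(\zeta-\zeta')\le0$. By (5), the limit law is a point mass. Then every $\rho_i$ is zero, and (7) shows that the point is an equilibrium. Hence the weighted empirical law converges to $\delta_{x^*}$.

By (3), it follows that $Y^t/\tau^t\to v(x^*)$. Let $I=\{i:v_i(x^*)\ne0\}$. For $i\in I$, the score $Y_i^t$ diverges in the direction of $v_i(x^*)$. The action $X_i^t$ therefore tends to the corresponding endpoint, which is $x_i^*$.

*Step 3: the other players.* Construct $V$ as in Lemma 2, after replacing $\mathcal X_i$ by $\{x_i^*\}$ for every $i\in I$. Then $F_i=0$ for $i\in I$, and $G^+=0$ for every coalition that meets $I$. So $V$ does not depend on the scores of the players in $I$.

Let $z^t$ be $X^t-x^*$ with its coordinates in $I$ set to zero, and put $g^t=v(x^*)-v(x^*+z^t)$. For $i\notin I$, Step 2 and uniform continuity give $v_i(X^t)=-g_i^t+o(1)$. By Lemma 2 and (3),

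$$V(\tilde Y^{t+1})\le V(\tilde Y^t)-\alpha^t\big(Q(z^t,g^t)+o(1)\big),\qquad V(\tilde Y^t)-V(Y^t)\to0. \tag{9}$$

For a scalar player, $F_i\to0$ as $z_i\to0$. Indeed, $F_i=h_i(x_i^*)-h_i(x_i^*+z_i)+y_iz_i$. For small $z_i\neq0$, inequality (2), applied to the endpoint on the side of $z_i$, bounds $y_i\operatorname{sgn}z_i$ from above.

Thus, for each $\delta>0$, the inequality $V(Y^t)\ge\delta$ keeps $z^t$ away from zero. By (5) and compactness, it also bounds $Q(z^t,g^t)$ below by a positive constant. For large $t$, (9) then shows that $V(\tilde Y^t)$ falls by at least a fixed multiple of $\alpha^t$ whenever it exceeds $2\delta$. Its increments tend to zero and $\sum_t\alpha^t=\infty$, so its upper limit is at most $2\delta$. Hence $V(Y^t)\to0$, and $z^t\to0$. ∎

## V. The Exact Criterion for Three Players

**Theorem 3.** *For a real $3\times3$ matrix $B$ with nonnegative diagonal, the following are equivalent.*

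a) *$B$ is coalitionally positive.*

b) *Every quadratic game with matrix $B$ has a point $x^*$ such that $X^t\to x^*$ almost surely, for all regularizers, all initial scores, and all steps and noise satisfying Assumption 1.*

c) *$B$ is a P-matrix and satisfies (1).*

*When these conditions hold, one coalition of at most two players suffices in a). If $B$ is a P-matrix that violates (1), then every quadratic game with matrix $B$ and an interior equilibrium has a run of OMD, with quadratic regularizers and exact feedback, that stays away from the equilibrium.*

With three players, one can always eliminate the third action from the gradients of the other two. The next lemma turns the resulting identity into minorants. Throughout this section, $g=Bz$.

**Lemma 5.** *Suppose that, for some $j\ne k$ and all $z$,*

$$\ell(z):=\beta_jg_j+\beta_kg_k=n_jz_j+n_kz_k,\qquad\text{with }\beta_jn_j>0 .$$

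*Then the following forms are limits of minorants from coalitions contained in $\{j,k\}$.*

1) *If $\beta_k\ne0$ and $\beta_kn_k\ge0$: the form $q_1=\beta_j\beta_kz_jz_k$.*

2) *If $n_k\ne0$ and $\beta_kn_k\le0$: the forms $q_2=-n_kz_k\ell$ and $q_3=n_kg_k\ell$.*

*Proof.* Take $s_j=n_j$ and $\kappa_j=\beta_j$, and let $\varepsilon>0$.

For $q_1$, take $s_k=n_k+\varepsilon\beta_k$ and $\kappa_k=\beta_k$. Then

$$s_kz_k\ell\ge s_js_kz_jz_k,\qquad s_jz_j\ell\ge s_js_kz_jz_k-\varepsilon^2\beta_k^2z_k^2/4 .$$

The last expression is therefore a minorant. Multiply it by $\beta_j\beta_k/(s_js_k)$, which is positive and $O(1/\varepsilon)$, and let $\varepsilon\to0$.

For $q_2$ with $\beta_k\ne0$, take $s_k=-n_k$ and $\kappa_k=\beta_k$. Since $s_jz_j-s_kz_k=\ell$, we get $\Phi^+_\Gamma=s_kz_k\ell=q_2$. If $\beta_k=0$, then $q_2=n_j\beta_jz_jg_j-\ell^2$, which is a minorant for the coalition $\{j\}$.

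For $q_3$, take $s_k=-n_k$ and $\kappa_k=\beta_k-\varepsilon n_k$. Then

$$\Phi^-_\Gamma=\min\{-\kappa_kg_k\ell,\ \beta_jg_j\ell\}\ge-\kappa_kg_k\ell-\varepsilon^2n_k^2g_k^2/4,$$

because $\beta_jg_j=\ell-\kappa_kg_k-\varepsilon n_kg_k$. Multiply by $-n_k/\kappa_k\in(0,1/\varepsilon]$, and let $\varepsilon\to0$. ∎

We also need Cain's criterion [9], in the following form.

**Lemma 6.** *A $3\times3$ P-matrix violates (1) if and only if $DB$ has a nonzero purely imaginary eigenvalue for some positive diagonal $D$.*

*Proof.* The characteristic polynomial of $DB$ is $\mu^3-a_1\mu^2+a_2\mu-a_3$, with all $a_l>0$. It has such a root exactly when $a_1a_2=a_3$. For $D=\operatorname{diag}(d_l)$,

$$\frac{a_1a_2}{a_3}=\frac{(\sum_ld_lb_{ll})(\sum_l\Delta_l/d_l)}{\det B}.$$

By the Cauchy–Schwarz inequality and continuity, the range of this ratio is $\big[(\sum_l\sqrt{b_{ll}\Delta_l})^2/\det B,\ \infty\big)$. ∎

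Consider the compact convex set

$$\mathcal S=\{\Sigma\succeq0:\ \operatorname{tr}\Sigma=1,\ (B\Sigma)_{ll}=0\text{ for }l=1,2,3\}.$$

For a form $q(z)=z^\top Az$, write $q[\Sigma]=\operatorname{tr}(A\Sigma)$.

**Lemma 7.** *If $B$ satisfies c) and $\mathcal S\ne\emptyset$, then one of the forms in Lemma 5 satisfies $q[\Sigma]>0$ for all $\Sigma\in\mathcal S$.*

*Proof.* *Step 1: singular elements.* Symmetric $3\times3$ matrices form a space of dimension six. Hence $\mathcal S$ contains a singular matrix, and so does each nonempty hyperplane section of $\mathcal S$. To find one, move from a positive definite element along a line that preserves the at most five affine constraints.

A singular element has the form $\operatorname{Re}(z\bar z^\top)$ with $z\in\mathbf C^3\setminus\{0\}$. Put $g=Bz$, and write $\langle a,b\rangle=\operatorname{Re}(\bar ab)$ for complex numbers. Then $\langle z_l,g_l\rangle=0$ for all $l$.

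For a unit complex number $e$, let $z^e$ be the real vector with entries $\langle z_l,e\rangle$, and put

$$\pi_l(e)=z^e_l(Bz^e)_l=\langle z_l,e\rangle\langle g_l,e\rangle .$$

We have $\pi_l(\mathrm ie)=-\pi_l(e)$. No two of the functions $\pi_l$ have a common zero. Otherwise, after replacing $e$ by $\mathrm ie$ if needed, all three values would be nonpositive. The P-property would give $z^e=0$, and then also $z^{\mathrm ie}=0$, so that $z=0$.

Now $\pi_l$ vanishes identically if $z_lg_l=0$. Otherwise it vanishes when $e$ is parallel or perpendicular to $z_l$. We conclude that:

- $z_l\ne0$ and $g_l=\mathrm i\omega_lz_l$, with real $\omega_l\ne0$;
- no two of $z_1,z_2,z_3$ are parallel or perpendicular.

At this singular element, the three forms of Lemma 5 take the values

$$\beta_j\beta_k\langle z_j,z_k\rangle,\qquad-n_k\beta_j\langle z_k,g_j\rangle,\qquad n_kn_j\langle z_j,g_k\rangle. \tag{10}$$

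Under the respective hypotheses of that lemma, these values are nonzero. By the observation on hyperplane sections, none of these forms vanishes anywhere on $\mathcal S$. It is therefore enough to find one that is positive at a single singular element.

*Step 2: a normal form.* Fix a singular element. Its three numbers $\omega_l$ do not all have the same sign. Otherwise $D=\operatorname{diag}(1/|\omega_l|)$ would contradict Lemma 6.

The hypotheses and the conclusion are unchanged if we permute the players, or multiply $z_l$ and $g_l$ by nonzero real numbers of the same sign. We may also conjugate $z$. We can thus arrange that

$$z_1+z_2+z_3=0,\qquad\omega=(1,-1,-1).$$

After exchanging players 2 and 3 if necessary, and dropping the trace normalization, we may also assume that $\operatorname{Im}(\bar z_1z_2)=1$. Then $\operatorname{Im}(\bar z_2z_3)=\operatorname{Im}(\bar z_3z_1)=1$.

Put $c_1=-\langle z_2,z_3\rangle$, and define $c_2,c_3$ cyclically. Then

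$$c_2+c_3=|z_1|^2>0,\qquad \mathrm iz_1=c_2z_2-c_3z_3,$$

and the cyclic analogues hold. The second identity is checked by multiplying it by $\bar z_1$. From $|z_1|^2|z_2|^2=c_3^2+1$ we also obtain

$$c_1c_2+c_2c_3+c_3c_1=1 .$$

The only real linear relations among the $z_l$ are multiples of $z_1+z_2+z_3=0$. Therefore

$$B=\begin{pmatrix}t_1&t_1+c_2&t_1-c_3\\t_2+c_1&t_2&t_2-c_3\\t_3-c_1&t_3+c_2&t_3\end{pmatrix},\qquad t_l>0 .$$

The remaining principal minors, which are all positive, are

$$\begin{aligned}\Delta_1&=-c_2t_2+c_3t_3+c_2c_3,&\qquad\Delta_2&=c_1t_1+c_3t_3-c_1c_3,\\ \Delta_3&=-(c_1t_1+c_2t_2+c_1c_2),&\qquad\det B&=t_1-t_2-t_3 .\end{aligned}$$

Since $\Delta_3>0$, either $c_1<0$ or $c_2<0$. The other two $c_l$ are then positive, because all pairwise sums are positive.

*Step 3: choice of the pair.* If the pair $\{j,k\}$ contains player 1, then $\omega_j=-\omega_k$, and so $\langle z_k,g_j\rangle=\langle z_j,g_k\rangle$. Whenever part 2) of Lemma 5 applies to such a pair, the last two values in (10) have opposite signs. One of them is positive, as required.

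Suppose that $c_1<0$. Eliminate $z_2$ by taking $\ell=b_{32}g_1-b_{12}g_3$. Then $\beta_1=t_3+c_2>0$ and $\beta_3=-(t_1+c_2)<0$, while

$$n_1=(c_1+c_2)t_1-c_2t_3+c_1c_2,\qquad n_3=c_2t_1-(c_2+c_3)t_3-c_2c_3 .$$

Hence $n_1-n_3=\Delta_2+1>0$, so at least one of $\beta_1n_1$ and $\beta_3n_3$ is positive. If the other is negative, part 2) applies. If the other is nonnegative, part 1) applies, and $q_1$ takes the value $-\beta_1\beta_3c_2>0$.

Suppose that $c_2<0$. Eliminate $z_3$ by taking $\ell=b_{23}g_1-b_{13}g_2$. Then $\beta_1=t_2-c_3$ and $\beta_2=c_3-t_1$, while

$$n_1=-c_3\det B-\Delta_2<0,\qquad n_2=-c_3\det B-\Delta_1<0 .$$

If $t_2\ge c_3$, then $t_1>t_2$ gives $\beta_2<0\le\beta_1$. If $t_2<c_3$, then $\Delta_3>0$ gives

$$c_1t_1<-c_2(t_2+c_1)<-c_2(c_3+c_1)=c_1c_3-1,$$

so $\beta_1<0<\beta_2$. In both cases part 2) applies. ∎

*Proof of Theorem 3.* The implication a) ⇒ b) follows from Lemma 1 and Theorem 2.

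*c) ⇒ a).* Let $q$ be given by Lemma 7, or let $q=0$ if $\mathcal S$ is empty. There are $\lambda\in\mathbf R^3$ and $\theta\ge0$ such that

$$\sum_l\lambda_lz_l(Bz)_l+\theta q(z)$$

is positive definite. Otherwise, separating the cone of these forms from the positive definite cone would give $\Sigma\in\mathcal S$ with $q[\Sigma]\le0$.

It remains to check that $\lambda_l>0$. Let $e_l$ be the $l$th basis vector. If $q$ is $0$, $q_1$ or $q_2$, then $q(e_l)\le0$, and evaluation at $e_l$ gives $\lambda_lb_{ll}>0$. If $q=q_3$, then $q(B^{-1}e_l)\le0$, and evaluation at $B^{-1}e_l$ gives $\lambda_l\Delta_l/\det B>0$. Finally, if $\theta q\neq0$, replace $q$ by a nearby minorant using Lemma 5.

*b) ⇒ c).* Suppose that $B$ is not a P-matrix. Choose $z\ne0$ with $z_l(Bz)_l\le0$ for all $l$. When $z_l\ne0$, let $r_l=0$ and let $\mathcal X_l$ have endpoints $0$ and $z_l$. When $z_l=0$, let $\mathcal X_l=[0,1]$ and $r_l=-|(Bz)_l|$. Both $0$ and $z$ are equilibria of this game, which contradicts b) by Remark 1.

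Now let $B$ be a P-matrix that violates (1), and consider any quadratic game with matrix $B$ and an interior equilibrium $x^*$. By Lemma 6, $DBu=\mathrm i\omega u$ for some positive diagonal $D$, some $u\ne0$ and some real $\omega\ne0$. Take $h_l(p)=(p-x_l^*)^2/(2d_l)$ and exact feedback. While play is interior,

$$X^{t+1}-x^*=(I-\alpha^tDB)(X^t-x^*).$$

This recursion has the solution

$$X^t=x^*+\varepsilon\operatorname{Re}\Big(u\prod_{k<t}(1-\mathrm i\omega\alpha^k)\Big).$$

The modulus of the product is at least $1$, and it is bounded because the steps are square summable. For small $\varepsilon>0$, the solution stays interior and is therefore a run of OMD. It stays away from $x^*$ because $\operatorname{Re}u$ and $\operatorname{Im}u$ are linearly independent. ∎

Because Theorem 2 is pathwise, it also applies in continuous time. The following consequence allows some species to become extinct, whereas the Hofbauer–Sigmund conjecture concerns positive equilibria.

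**Corollary 1.** *Let $B$ be coalitionally positive, for example a $3\times3$ P-matrix satisfying (1). For every $r$, each bounded positive solution of $\dot x_i=x_i(r-Bx)_i$ converges to the unique $x^*\ge0$ with $r-Bx^*\le0$ and $x_i^*(r-Bx^*)_i=0$ for all $i$.*

*Proof.* Choose $R$ strictly larger than the supremum of all coordinates of the solution, and let $h_i(p)=p\log p-p$ on $[0,R]$. Put $\alpha^t=1/(t+1)$ and $Y^t=\log x(\tau^t)$. Then $X^t=C(Y^t)=x(\tau^t)$, and

$$Y^{t+1}-Y^t-\alpha^tv(X^t)=O\big((\alpha^t)^2\big).$$

These errors are summable, so (3) holds for a suitable $\tilde Y^t$. By Lemma 1 and Theorem 2, $x(\tau^t)$ converges to the equilibrium of the game on $[0,R]^N$. Since $x(\cdot)$ is Lipschitz, it converges too. The upper constraints are inactive at the limit, which gives the stated conditions. Any two points satisfying those conditions are equilibria of the same game for large $R$, so they coincide. ∎

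## VI. Conclusion and Future Work

Variational stability is not the minimal assumption for global convergence of OMD, even with weights and quadratic payoffs. Coalitions of scalar players supply additional Lyapunov functions and covariance inequalities that hold for all regularizers. For three-player quadratic games on intervals, they identify exactly the matrices that guarantee convergence to a unique equilibrium for all linear terms and constraints.

We do not know the exact condition for four or more players. D-stability cannot be the answer, in view of the four-species periodic orbit reported in [10], and it is open whether coalitional positivity remains necessary. Our construction also relies on the order of the real line. Extending it to multidimensional actions with non-separable regularizers would require a substitute for the fact that the fictitious action lies between the real ones.
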